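# Approximate Projection onto the Semidefinite Cone Is as Hard as Rectangular Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic strongly convex optimization over the cone of $d\times d$ positive semidefinite (PSD) matrices. The Epro-SGD method of Chen, Yang, Lin, Zhang and Chang evaluates a constraint function at each iteration and projects once per epoch. We ask how cheap these two operations can be made. Finding a PSD matrix that is at most $d^\theta$ times farther from the input than the nearest one turns out to be at least as hard as multiplying a $d\times d$ matrix by a $d\times d^{1-2\theta}$ matrix exactly. A matching algorithm shows that this is the exact exponent for every $\theta\in[0,1/2]$ on spectrally separated inputs, and on all inputs for $\theta=0$. As a consequence, no choice of constraint function gives Epro-SGD a running-time guarantee with a smaller exponent in $d$ than projecting at every iteration. The lower bounds hold for arbitrary randomized algorithms.

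## 1 INTRODUCTION

Projection is often the expensive step of stochastic gradient descent (SGD). A standard example is

$$\min_X f(X)\quad\text{s.t.}\quad X\succeq0, \tag{1}$$

where $X$ is a symmetric $d\times d$ matrix and $f$ is $\beta$-strongly convex, with stochastic gradients bounded by $G_1$.

Epro-SGD [1] writes the constraint as $c(X)\le0$ for a convex function $c$. It runs SGD on $f+\lambda[c]_+$ and projects only at the end of each epoch. The analysis rests on the error bound

$$\rho\operatorname{dist}(X)\le[c(X)]_+\le G_2\operatorname{dist}(X), \tag{2}$$

where $\operatorname{dist}(X)$ is the Frobenius distance to the cone. With $\kappa_c=G_2/\rho$, the guarantee for accuracy $\epsilon$ calls for time at least of order

$$\frac{G_1^2}{\beta\epsilon}\cdot\kappa_c^2\cdot(\text{time to evaluate }c\text{ and a subgradient}). \tag{3}$$

For $c(X)=-\lambda_{\min}(X)$, Section 4 of [1] takes $\rho=1$ and infers a saving of a factor $d$. However, $X=-I$ shows that $\kappa_c\ge\sqrt d$, which cancels the saving.

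This suggests two improvements. One could look for another constraint function that is both cheap and well conditioned. One could also replace the remaining projections by something cruder. Indeed, Lemma 2 of [1] uses only that the new point is feasible and lies within $[c(X)]_+/\rho$ of $X$, which can be $\kappa_c$ times the true distance.

In this paper we prove limits on both improvements. Let $\omega(r)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^r$ matrix, and let $\omega=\omega(1)$. We show that a $d^\theta$-approximate projection needs exponent at least $\omega(1-2\theta)$ (Theorem 1). We attain this exponent on a class of inputs that contains the hard ones (Theorem 2). We deduce that the last two factors of (3) together have exponent at least $\omega$ for every $c$ (Theorem 3). Even constant-factor progress on (1) from a warm start needs exponent $\omega$ (Theorem 4).

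As an example, we transfer the last bound to the large margin nearest neighbor (LMNN) problem studied in [1].

## 2 RELATED WORK

Mahdavi et al. [2] introduced SGD with one projection, and Epro-SGD combines a penalty with the epochs of Hazan and Kale [3]. Yang, Lin and Zhang [4] later showed that one projection suffices for the rate $O(1/T)$ in $T$ iterations. They also recorded the value $\rho=1/\sqrt d$ for the eigenvalue constraint. Thekumparampil et al. [5] reduce the number of projections without a constraint function, and Garber [6] proves lower bounds for methods that use weak proximal oracles. These results count calls to prescribed oracles. We bound the time of any implementation.

Approximate PSD projections are analyzed by Goulart et al. [7] and by Jones and Anderson [8]. The latter use a randomized range finder [9] and obtain errors governed by the trailing singular values of the input. Our algorithm also uses a range finder. Its error is measured against the distance to the cone, which can be much smaller.

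The closest hardness results that we know are those of Musco et al. [10] and Bafna and Vyas [11]. The first reduces triangle detection to highly accurate estimation of spectral sums. The second proves conditional hardness of crudely solving linear equations. Our result differs in two ways: (i) a crude approximation yields an entire exact matrix product; (ii) the exponent varies with the approximation factor and is matched by an algorithm.

Several of our tools are established. Encoding a product in a block matrix is classical [12, Ch. 16], as is iterative refinement. Our interpolation step follows the analysis of Nyström approximation [13]. Our solver is randomized coordinate descent [14], arranged recursively in the spirit of [15]. The new step is to make an approximate projection reveal an ellipsoid around the unknown error of a product, and to recover that error from the ellipsoid faster than the product could be computed.

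## 3 THE COST OF APPROXIMATE PROJECTION

We first fix the model. We then give the reduction, the matching algorithm, and the consequences for Epro-SGD.

### 3.1 SETUP AND BACKGROUND

We write $\|\cdot\|$ for the spectral norm. A symmetric matrix splits into positive and negative parts as $X=X_+-X_-$, and $\operatorname{dist}(X)=\|X_-\|_F$. We use the following definitions.

**D1.** Algorithms run on a randomized word RAM and receive dyadic numbers of $b$ bits. The notation $\tilde O$ hides factors $(b+\log d)^{O(1)}$. An algorithm *has exponent $a$* if it runs in time $\tilde O(d^a)$. Output matrices are listed entry by entry, with $\tilde O(1)$ bits per entry.

**D2.** An *instance* is a pair $(M,\delta)$, with $M$ symmetric and $0<\delta\le1/2$, such that $\|M-M_0\|_F\le\delta$ for some $0\preceq M_0\preceq4I$. It is *$k$-separated* if $M_0$ can be chosen with at most $k$ eigenvalues in $(0,1)$. A *$\kappa$-approximate projection* receives $(M,\delta)$ and, with probability at least $2/3$, returns $X\succeq0$ with $\|X-M\|_F\le\kappa\delta$.

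**D3.** For $r\in[0,1]$, $\omega(r)$ is the infimum of the exponents of bounded-error algorithms that multiply an $n\times n$ matrix by an $n\times\lceil n^r\rceil$ matrix exactly.

**Remarks.** Every instance is $d$-separated, and any pair with $\operatorname{dist}(M)\le\delta$ becomes an instance after scaling. Supplying $\delta$ and assuming separation only strengthen a lower bound. The matrix $M+\delta I$ achieves $\kappa=\sqrt d$.

Splitting entries into bits shows that zero-one matrices suffice in D3. Freivalds' check and repetition turn any constant success probability into an arbitrarily small inverse-polynomial error probability, so we treat these products as error-free. Splitting columns gives

$$2=\omega(0)\le\omega(r)\le\omega(r')\le\omega(r)+r'-r\qquad(r\le r').$$

In particular, $\omega(\cdot)$ is continuous. It is at most the usual algebraic exponent, so recent results give $\omega\le9/4$ [16] and $\omega(1/2)=2$ [17].

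Until Theorem 1, fix constants $r\in(0,1)$ and $w>\omega(r)$, and an integer $J>1/(1-r)$. Let $L$ be a sufficiently large power of two, let $n=L^J$, and let $k$ be the least power of four with $k\ge n^r$. Then $k\le n/L$.

For $1\le i\le J$ and $m=n/L^i$, a *level-$i$ product* multiplies a matrix of size at most $m\times Lm$ or $Lm\times m$ by a matrix with $k$ columns.

**Lemma 1.** *For each $i$, computing $L^{i-1}$ level-$i$ products takes time $\tilde O(n^w/L^{1-r})$.*

*Proof.* Each product splits into $O(L^{1+ir})$ products of an $m\times m$ matrix by an $m\times\lceil m^r\rceil$ matrix. The total time is $\tilde O(L^{i(1+r)}m^w)=\tilde O(n^wL^{-i(w-1-r)})$, and $w-1-r\ge1-r$. ∎

### 3.2 MAIN REDUCTION

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times k}$ have Frobenius norms at most one. We maintain an estimate $C$ of $AB$. Its unknown residual $\Delta=AB-C$ satisfies $\|\Delta\|\le\sigma$, where $\sigma\in[n^{-2},1]$ is a known power of two. Set

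$$\eta=\frac\sigma n,\qquad\delta=2\sqrt k\,\eta^2,\qquad
M=\begin{pmatrix}I_n&B&\eta A^\top\\B^\top&B^\top B+\sigma^2I_k&\eta C^\top\\\eta A&\eta C&0\end{pmatrix}. \tag{4}$$

The order of $M$ is $d=2n+k$. Forming it requires only the level-1 product $B^\top B$. The next lemma shows that every PSD matrix near $M$ supplies an upper bound on $\Delta\Delta^\top$.

**Lemma 2.** *The pair $(M,\delta)$ is a $k$-separated instance. Suppose $X\succeq0$ and $\|X-M\|_F\le\kappa\delta$, and let $X_{33}$ be the last diagonal block of $X$. Then $P=n^2X_{33}+7n\kappa\delta I$ satisfies*

$$\Delta\Delta^\top\preceq P,\qquad\operatorname{tr}P\le4\kappa\sqrt{nk}\,\sigma^2.$$

*Proof.* Define

$$U=(I_n,\ B,\ \eta A^\top),\qquad W=(0,\ \sigma I_k,\ -\eta\Delta^\top/\sigma),\qquad M_0=U^\top U+W^\top W.$$

Multiplying out gives $M=M_0-\operatorname{diag}(0,0,\Gamma)$, where

$$\Gamma=\eta^2AA^\top+\Delta\Delta^\top/n^2,\qquad\|\Gamma\|_F\le\eta^2(1+\sqrt k)\le\delta\le\tfrac12.$$

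Also $\|M_0\|\le(2+\eta^2)+(1+\eta^2)\le4$. Since $UU^\top\succeq I_n$, at least $n$ eigenvalues of $M_0$ are at least one. Its rank is at most $n+k$, so the instance is $k$-separated.

Now let

$$N=\begin{pmatrix}-\eta A^\top-\eta B\Delta^\top/\sigma^2\\\eta\Delta^\top/\sigma^2\\I_n\end{pmatrix},\qquad N_0=\begin{pmatrix}0\\0\\I_n\end{pmatrix}.$$

We have $UN=0$ and $WN=0$, so $N^\top MN=-\Gamma$. Moreover, $\|N-N_0\|\le\eta+2\eta/\sigma\le3/n$ and $N_0^\top(X-M)N_0=X_{33}$. Since $X\succeq0$,

$$\frac{\Delta\Delta^\top}{n^2}\preceq\Gamma\preceq N^\top(X-M)N\preceq X_{33}+\Big(\frac6n+\frac9{n^2}\Big)\kappa\delta I\preceq\frac P{n^2}.$$

Finally, $\|X_{33}\|_F\le\kappa\delta$ gives $\operatorname{tr}P\le n^2\kappa\delta(\sqrt n+7)$. The claim follows from $n^2\delta=2\sqrt k\sigma^2$ and $n\ge49$. ∎

To use $P$, we must solve a linear system of order $n/L$, and inverting it would be too expensive. For a positive definite system $HZ_*=Y$, define the energy

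$$\mathcal E(Z)=\operatorname{tr}\big((Z-Z_*)^\top H(Z-Z_*)\big).$$

The following lemma is proved in the supplement.

**Lemma 3.** *Let $H\succeq I$ have order at most $n/L$ and diagonal entries at most $2$. Let $Y$ have $k$ columns, with $\mathcal E(0)\le n$. In time $\tilde O(n^w/L^{1-r})$ one can compute $Z$ with $\mathbb E\,\mathcal E(Z)\le n^{-8}$.*

We can now recover the residual from a small fraction of its rows.

**Lemma 4.** *Suppose we are given $P\succeq\Delta\Delta^\top$ with $\operatorname{tr}P\le n\sigma^2/L^5$. In time $\tilde O(n^2+n^w/L^{1-r})$ one can compute $\widehat\Delta$ such that $\|\Delta-\widehat\Delta\|\le\sigma/L$ with probability $1-O(1/n)$.*

*Proof.* Let $\nu=\sigma^2/L^4$. At most $n/L$ indices have $P_{ii}>\nu$. We compute these rows of $\Delta=AB-C$ exactly by a level-1 product. From now on, restrict $P$ and $\Delta$ to the remaining $m$ indices, and put $H=I+P/\nu$. Then

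$$H\succeq I,\qquad H_{ii}\le2,\qquad\Delta\Delta^\top\preceq\nu H.$$

Draw $n/L$ independent uniform indices $i_s$, and let $S$ be the set drawn. Compute the rows $\Delta_S$ exactly. Apply Lemma 3 to $H_{SS}Z_*=\Delta_S$, which is allowed because $\mathcal E(0)\le\|\Delta\|_F^2\le n$. Return $\widehat\Delta=H_{:S}Z$. Apart from the solver, this takes two level-1 products, which proves the time bound.

To bound the error, let $h_i$ be the columns of $H^{1/2}$, and let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{h_i:i\in S\}$. With $R=I-H_{:S}H_{SS}^{-1}I_{S:}$, we have

$$\Delta-H_{:S}Z_*=R\Delta,\qquad RHR^\top=H^{1/2}(I-\Pi)H^{1/2}.$$

Consequently,

$$\|\Delta-H_{:S}Z_*\|^2\le\nu\|(I-\Pi)H(I-\Pi)\|. \tag{5}$$

We use the matrix Chernoff bound [18]. If independent PSD matrices of order $m$ have norms at most $u$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $me^{-1/(8u)}$.

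Put $q=n/(Lm)\ge1/L$, $t=32\ln n$ and $K=(qH+tI)^{-1/2}$. Apply the bound to the matrices $Kh_{i_s}h_{i_s}^\top K$, together with $\lceil t\rceil$ equal deterministic pieces of $tK^2$. Their norms are at most $2/t$, and their sum has mean $I$. With probability at least $1-1/n$,

$$\sum_s h_{i_s}h_{i_s}^\top+tI\succeq\tfrac12(qH+tI).$$

Every unit vector $v$ with $\Pi v=0$ then satisfies $v^\top Hv\le t/q\le tL$. Thus (5) is at most $32\sigma^2\ln n/L^3$, which is at most $\sigma^2/(4L^2)$ for large $L$.

The solver contributes $\|H_{:S}(Z-Z_*)\|_F^2\le\|H\|\mathcal E(Z)\le2n\mathcal E(Z)$. By Markov's inequality and $\sigma\ge n^{-2}$, this too is at most $\sigma^2/(4L^2)$, except with probability $O(1/n)$. The triangle inequality finishes the proof. ∎

Algorithm 1 alternates the two steps.

> **Algorithm 1: Exact multiplication from approximate projections**
>
> 1. **Input:** zero-one matrices of sizes $n\times n$ and $n\times k$.
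> 2. Divide both by $n$ to obtain $A$ and $B$. Set $C=0$ and $\sigma=1$.
> 3. Repeat $2J+1$ times:
>    - Form $(M,\delta)$ by (4) and compute a $\kappa$-approximate projection $X$.
>    - Obtain $P$ from Lemma 2 and $\widehat\Delta$ from Lemma 4.
>    - Set $C\leftarrow C+\widehat\Delta$ and $\sigma\leftarrow\sigma/L$.
> 4. **Output:** $n^2C$, with entries rounded to the nearest integers.

**Theorem 1.** *Let $\theta\in[0,1/2]$ and $\kappa\le d^{\theta+o(1)}$. Every $\kappa$-approximate projection has exponent at least $\omega(1-2\theta)$. This holds even if it is required to work only on $d^{1-2\theta}$-separated instances.*

*Proof.* Suppose it has exponent $a<\omega(1-2\theta)$. The output size forces $a\ge2=\omega(0)$. By continuity, there is a rational $r\in(0,1-2\theta)$ with $a<\omega(r)$. Choose $J$ and then $w$ so that

$$\frac5J<\frac{1-r}2-\theta,\qquad\omega(r)<w<\omega(r)+\frac{1-r}J.$$

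Padding the input to the form $n=L^J$ changes its dimensions by constant factors. We may round $\kappa$ up to an integer. For large $n$,

$$k\le d^{1-2\theta},\qquad4\kappa\sqrt{k/n}\le L^{-5}.$$

By Lemma 2, the first inequality makes each query admissible. The second gives the trace bound required by Lemma 4. Each round therefore divides the bound on $\|\Delta\|$ by $L$ with probability at least $1/2$.

With probability at least $2^{-(2J+1)}$, all rounds succeed. Then $\|n^2(AB-C)\|\le1/L<1/2$, and the output is exact. The number of rounds is constant, so all numbers have polylogarithmic length. We abort runs that exceed the time bound, check the output by Freivalds' method, and repeat.

The resulting multiplication algorithm has exponent $\max\{a,\,w-(1-r)/J\}<\omega(r)$, a contradiction. ∎

**Remark.** Firstly, unlike an oracle bound such as [6], Theorem 1 places no restriction on how the matrix is accessed or updated. Secondly, it does not require the high relative accuracy of [10]: the permitted error is polynomially larger than the correction $M_-$ itself. Thirdly, the hard inputs lie at inverse-polynomial distance from the cone. The theorem therefore does not concern errors that are a constant fraction of $\|M\|_F$.

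### 3.3 A MATCHING ALGORITHM

For the upper bound, we remove the large eigenvalues with a polynomial filter and find a low-rank correction by sketching. We then replace the correction by a larger matrix that is cheaper to write out. The proof is in the supplement.

**Theorem 2.** *For every $\theta\in[0,1/2]$ and $a>\omega(1-2\theta)$, there is a $2d^\theta$-approximate projection with exponent $a$ for $d^{1-2\theta}$-separated instances.*

**Remark.** On these instances, the optimal exponent is thus exactly $\omega(1-2\theta)$. For $\theta=0$ they include all instances, so any constant factor $\kappa\ge2$ has exponent exactly $\omega$. By [17], the factor $2d^{1/4}$ is attainable in time $d^{2+o(1)}$ on $\sqrt d$-separated instances. A factor $d^{1/4-\gamma}$ in that time on general instances would imply $\omega(1/2+2\gamma)=2$.

### 3.4 CONSEQUENCES FOR EPRO-SGD

In [1], the bound (2) is derived from two assumptions. Assumption A2 bounds the norms of all subgradients of $c$ by $G_2$. Assumption A3 asks that nonzero subgradients on the boundary have norm at least $\rho$. On the PSD cone, this route cannot improve on the eigenvalue constraint.

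**Lemma 5.** *If $c$ is convex and $G_2$-Lipschitz, and satisfies (2) for some $\rho>0$, then $\partial c(0)$ contains a nonzero matrix of Frobenius norm at most $G_2/\sqrt d$.*

*Proof.* The function $c$ vanishes on the boundary of the cone. At $X_i=I-e_ie_i^\top$, every subgradient lies in the normal cone, so it equals $-\alpha_ie_ie_i^\top$ with $0\le\alpha_i\le G_2$. By (2), the derivative along $-e_ie_i^\top$ is positive, so we can choose $\alpha_i>0$. This subgradient is orthogonal to $X_i$ and hence also belongs to $\partial c(0)$. Average over $i$. ∎

The convergence analysis needs only (2), however, and $c=\operatorname{dist}$ has $\kappa_c=1$. The remaining obstacle is the cost of evaluation.

Normalize $G_2=1$. An *evaluation procedure* receives $X$ and a tolerance $\xi>0$. With probability at least $1-d^{-2}$, it returns a number $u\ge[c(X)]_+-\xi$ and a symmetric $V$ with $\|V\|_F\le1$ such that

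$$[c(Y)]_+\ge u+\langle V,Y-X\rangle\qquad\text{whenever }\|Y-X\|_F\le1. \tag{6}$$

A suitably rounded value and subgradient of $[c]_+$ meet this definition.

**Theorem 3.** *Suppose $c$ satisfies (2) with $\kappa_c\le d^\theta$ and has an evaluation procedure with exponent $a$. Then $a+2\theta\ge\omega$.*

*Proof.* Since $a\ge2$ and $\omega\le3$, we may assume $\theta<1/2$. Given an instance $(M,\delta)$, take Polyak steps [19]:

$$X_0=M,\qquad X_{t+1}=X_t-[u_t]_+V_t.$$

By rounding $V_t$ toward zero and lowering $u_t$, we may assume that both have $O(\log(d/\delta))$ fractional bits and that $\xi\le\delta/(2d)$. The iterates then have $\tilde O(1)$ bits.

For any $Y\succeq0$ within distance one of $X_t$, (6) gives $\langle V_t,X_t-Y\rangle\ge u_t$. Hence

$$\|X_{t+1}-Y\|_F^2\le\|X_t-Y\|_F^2-[u_t]_+^2.$$

Taking $Y=M_+$ shows by induction that $\|X_t-M_+\|_F\le\delta$. Taking $Y=(X_t)_+$ shows that $\operatorname{dist}(X_t)$ never increases.

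While $\operatorname{dist}(X_t)\ge\delta/\sqrt d$, we have $u_t\ge d^{-\theta}\operatorname{dist}(X_t)/2$. The squared distance then contracts by a factor $1-d^{-2\theta}/4$. After $\lceil4d^{2\theta}\ln d\rceil$ steps, the distance is at most $\delta/\sqrt d$. All evaluations succeed with probability $1-o(1)$.

Add $\tau I$ for a dyadic $\tau\in[\delta/\sqrt d,2\delta/\sqrt d]$. The result is PSD and within $4\delta$ of $M$. This is a $4$-approximate projection with exponent $a+2\theta$, so Theorem 1 applies. ∎

**Remark.** Projecting at every iteration [3] costs $d^{\omega+o(1)}G_1^2/(\beta\epsilon)$, apart from gradient evaluations and logarithmic factors. No constraint function makes (3) polynomially smaller. The choice $c=\operatorname{dist}$, which is evaluated by projecting, already has the best exponent.

The next bound does not depend on the use of a penalty.

**Theorem 4.** *Let $f(X)=\frac12\|X-M\|_F^2$, and let $f_*$ be its minimum over the cone. Suppose an algorithm receives $M$ and $X_1\succeq0$, and returns $X\succeq0$ with*

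$$\mathbb E f(X)-f_*\le\tfrac14\|\nabla f(X_1)\|_F^2. \tag{7}$$

*Then its exponent is at least $\omega$.*

*Proof.* Given an instance $(M,\delta)$, start from $X_1=M+\delta I$ and apply the algorithm repeatedly. Round each output to $O(\log(d/\delta))$ fractional bits and add a small multiple of $I$, so that it stays PSD and moves by at most $\delta/3$. Keep the previous point whenever it is closer to $M$.

Let $s_t=\mathbb E\|X_t-M\|_F^2$. By (7) and $(x+\delta/3)^2\le\frac32x^2+\frac13\delta^2$,

$$s_{t+1}\le\tfrac32\big(\delta^2+\tfrac12s_t\big)+\tfrac13\delta^2\le2\delta^2+\tfrac34s_t.$$

Since $s_1=d\delta^2$, we reach $s_t\le9\delta^2$ after $O(\log d)$ calls. By Markov's inequality, this is a $6$-approximate projection. Apply Theorem 1. ∎

## 4 AN EXAMPLE: THE COST OF SOLVING LMNN

With $d$ triplets and trade-off parameter $1/2$, the LMNN problem of [1] minimizes

$$h(X)=\frac1{2d}\sum_{j=1}^d\big[1+\|x_1^j-x_2^j\|_X^2-\|x_1^j-x_3^j\|_X^2\big]_++\frac12\operatorname{tr}(X\Sigma)+\frac{\mu_1}2\|X\|_F^2$$

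over $X\succeq\epsilon_0I$. Here $\|x\|_X^2=x^\top Xx$, the matrix $\Sigma\succeq0$ encodes prior knowledge, and we take $0<\epsilon_0\le1$.

- **Does LMNN contain the hard instances?** Yes. Pad an instance with zeros so that $d$ is a power of two, and scale it by $1/d$. Put $M'=M+\epsilon_0I$ and choose
  $$x_1^j=x_2^j=0,\quad x_3^j=e_j/4,\quad\mu_1=\frac1{256d},\quad\Sigma=2\mu_1(8I-M')\succeq0.$$
  Up to an additive constant, $h(X)$ equals $\frac{\mu_1}2\|X-M'\|_F^2$ when all $X_{jj}\le16$, and is larger otherwise. After the shift by $\epsilon_0I$, the minimizer and all starting points in the proof of Theorem 4 lie in this region.

- **What follows for LMNN solvers?** A solver that halves the expected optimality gap from any feasible start satisfies (7) at those points, because $f(X_1)-f_*\le\frac12\|\nabla f(X_1)\|_F^2$. Its exponent is therefore at least $\omega$.

- **What is not excluded?** Our bounds allow faster methods for a coarse absolute accuracy or for specially structured data. They also allow a different algorithm that pays $d^\omega$ only a few times and $d^2$ in its other iterations.

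## 5 CONCLUSIONS

We showed that a $d^\theta$-approximate PSD projection needs exponent $\omega(1-2\theta)$, and that this exponent is attained on separated inputs. It follows that changing the constraint function cannot give Epro-SGD a polynomially better guarantee than projected SGD on the PSD cone. The lower bounds are reductions, so they are superquadratic exactly when the corresponding multiplication exponent exceeds two. For general inputs and $0<\theta<1/2$, the optimal exponent lies between $\omega(1-2\theta)$ and $\omega$, and we leave its value open.

## SUPPLEMENTAL MATERIALS

### Proof of Lemma 3

Fix a power of two $\zeta$. For a system of order $m\le L^j$ with $H\succeq I$ and $H_{ii}\le2$, define $\mathrm{Solve}_j(H,Y)$ as follows.

- If $j=0$, return $Y/2$ with entries rounded toward zero to multiples of $\zeta$.
- If $j>0$, start from $Z=0$ and repeat the following step $5L$ times. Draw $\ell=\lceil m/L\rceil$ independent uniform indices $i_s$, let $S$ be the set drawn, and update
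  $$Z_S\leftarrow Z_S+\mathrm{Solve}_{j-1}(H_{SS},\,Y_S-H_{S:}Z).$$

Principal submatrices inherit both conditions on $H$. We show by induction that the output satisfies

$$\mathcal E(Z)\le\mathcal E(0),\qquad\mathbb E\,\mathcal E(Z)\le\tfrac12\mathcal E(0)+\varepsilon_j,\qquad\varepsilon_j=4k\zeta^2(5L)^j. \tag{8}$$

For $j=0$, $H$ is a scalar in $[1,2]$. Each output entry $z$ lies between zero and the exact value $z_*$, and $|z-z_*|\le|z_*|/2+\zeta$. Squaring gives (8).

For $j>0$, consider one step from the current $Z$. Let $\mathcal E_S$ be the least energy attainable by changing only the rows in $S$. For any update $V$ supported on those rows,

$$\mathcal E(Z+V)=\mathcal E_S+\mathcal E'(V_S),$$

where $\mathcal E'$ is the energy of the inner system. By induction, the step never increases the energy. Given $S$, the new energy has mean at most $\frac12(\mathcal E(Z)+\mathcal E_S)+\varepsilon_{j-1}$.

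Let $D=\sum_s e_{i_s}e_{i_s}^\top$ and $q=\ell/m\in[1/L,1]$. Then

$$\mathbb ED=qI,\qquad\mathbb E[DHD]=\frac{\ell(\ell-1)}{m^2}H+q\operatorname{Diag}(H)\preceq3qH.$$

The update $D(Z_*-Z)/3$ is supported on $S$. Comparing with it gives

$$\mathbb E\,\mathcal E_S\le\big(1-\tfrac23q+\tfrac13q\big)\mathcal E(Z).$$

One step therefore multiplies the expected energy by at most $1-1/(6L)$ and adds at most $\varepsilon_{j-1}$. Since $e^{-5/6}<1/2$, this proves (8).

Run $\mathrm{Solve}_{J-1}$ with its outer loop extended to $O(L\log n)$ steps, and take $\zeta$ to be a sufficiently small inverse polynomial in $n$. The expected energy falls below $n^{-8}$. At every depth, the iterates are multiples of $\zeta$, and they are polynomially bounded because $H\succeq I$ and the energy never increases. All numbers thus have $\tilde O(1)$ bits.

For each $j\ge1$, the calls to $\mathrm{Solve}_j$ together perform $\tilde O(L^{J-j})$ products $H_{S:}Z$, each of level $J-j+1$. These dominate the cost, and Lemma 1 gives the stated time. ∎

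### Proof of Theorem 2

In this proof, let $k=d^{1-2\theta}$. Let $\ell$ be a power of four in $[C_0k,4C_0k)$, where $C_0$ is a large absolute constant. Choose a power of two $\tau$ with

$$\frac\delta{24\sqrt k}<\tau\le\frac\delta{12\sqrt k},\qquad\text{so that}\quad\tau\sqrt d\le\frac{d^\theta\delta}{12}.$$

It suffices to use $\tilde O(1)$ products of a matrix of size at most $O(d)\times O(d)$ by a matrix with $O(\ell)$ columns, and $\tilde O(d^2)$ other work.

We need a standard numerical fact [20]. If $2^{-p}I\preceq K\preceq I$, the Newton–Schulz iteration $T\leftarrow T(3I-KT^2)/2$, started at $I$, gives $K^{-1/2}$ to accuracy $2^{-p}$ in $O(p)$ steps. Each step amplifies rounding errors by at most $2^{O(p)}$, so $O(p^2+\log d)$ bits suffice. After scaling and a tiny diagonal shift, this also computes square roots of PSD matrices and negative parts $K_-=((K^2)^{1/2}-K)/2$.

If $\ell\ge d$, square products are within budget. We compute $M_+$ to spectral accuracy $\tau$ and add $\tau I$. The result is PSD and within $\delta+2\tau\sqrt d\le2d^\theta\delta$ of $M$. From now on, assume $\ell<d$.

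**Filtering.** The spectrum of $M$ lies in $[-1/2,9/2]$. Define the polynomial

$$\psi(x)=\Pr\big[\operatorname{Bin}\big(g,(x+\tfrac12)/8\big)\le3g/32\big].$$

It has degree at most $g$ and takes values in $[0,1]$ on that interval. By Hoeffding's inequality, $1-\psi\le e^{-g/512}$ on $[-1/2,0]$, and $\psi\le e^{-g/512}$ on $[1/2,9/2]$. Choose $g=O(\log(d/\delta))$ with $e^{-g/512}\le\tau/(5\sqrt d)$.

The matrix $Z=M\psi(M)$, which we apply without forming it, satisfies

$$M-Z\succeq-\tau I,\qquad\|Z_-\|_F\le\delta. \tag{9}$$

Match the sorted eigenvalues of $M$ and $M_0$. By the Hoffman–Wielandt inequality, those matched to zero have squares summing to at most $\delta^2$. Those matched to $[1,4]$ are at least $1/2$. Hence, apart from at most $k$ eigenvalues, the squared eigenvalues of $Z$ sum to at most $\delta^2+\tau^2\le2\delta^2$.

**Sketching.** Let $\Omega\in\mathbb R^{d\times\ell}$ have independent uniform entries $\pm1/\sqrt\ell$. We use the following case of [21]. If $\|\Psi\|\le1$, $\|\Psi\|_F^2\le s$ with $s\ge1$, and $\ell$ is at least a sufficiently large constant times $s$, then

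$$\|\Psi\Omega\Omega^\top\Psi^\top-\Psi\Psi^\top\|\le\tfrac12$$

with probability at least $0.9$.

Take $\Psi=(Z^2+\tau^2I)^{-1/2}Z$, for which $\|\Psi\|_F^2\le k+2\delta^2/\tau^2=O(k)$. On this event, $Y=Z\Omega$ satisfies $Z^2\preceq2(YY^\top+\tau^2I)$. Set

$$F=Y(Y^\top Y+\tau^2I)^{-1/2},\qquad K=F^\top ZF,\qquad\Phi=F(K_-)^{1/2}.$$

Then $\|F\|\le1$ and $I-FF^\top=\tau^2(YY^\top+\tau^2I)^{-1}$. It follows that $\|(I-FF^\top)Z\|\le\sqrt2\,\tau$, and so $\|Z-FKF^\top\|\le3\tau$. Since $FKF^\top+\Phi\Phi^\top\succeq0$, (9) gives

$$M+\Phi\Phi^\top\succeq-4\tau I,\qquad\|\Phi\Phi^\top\|_F\le\|K_-\|_F\le\|K-F^\top Z_+F\|_F\le\delta.$$

All matrix functions in the definitions of $F$ and $\Phi$ have order $\ell$. Computing them with $\tilde O(1)$ bits yields a dyadic $d\times\ell$ matrix $\Phi$ with

$$M+\Phi\Phi^\top\succeq-5\tau I,\qquad\|\Phi\Phi^\top\|_F\le2\delta. \tag{10}$$

**Writing the output.** The product $\Phi\Phi^\top$ has a different shape from the one in D3, so we avoid forming it. Let $d'$ be a power of four in $[d,4d)$. As in [22], let $Q$ consist of $d$ columns of the normalized Hadamard matrix of order $d'$, multiplied by independent random signs. Then $Q^\top Q=I$.

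Partition the $d'$ indices uniformly at random into $m=d'/\ell$ groups of size $\ell$. Let $P=Q\Phi\Phi^\top Q^\top$, and let $P_{\rm bd}$ retain only its diagonal blocks for this partition. Cauchy–Schwarz gives the standard pinching inequality $P\preceq mP_{\rm bd}$. By (10), the output

$$X=M+mQ^\top P_{\rm bd}Q+5\tau I$$

is PSD.

Each off-diagonal entry of $P$ is retained with probability at most $1/m$. For the diagonal entries, the random signs give

$$\mathbb EP_{ii}^2\le\frac{(\operatorname{tr}\Phi\Phi^\top)^2+2\|\Phi\Phi^\top\|_F^2}{d'^2}\le\frac{12\ell\delta^2}{d'^2}.$$

Thus $\mathbb E\|mP_{\rm bd}\|_F^2\le16m\delta^2$. Since $m\le4d^{2\theta}/C_0$, a large $C_0$ ensures $\|mP_{\rm bd}\|_F\le d^\theta\delta$ with probability at least $0.9$. With overall probability at least $0.8$,

$$\|X-M\|_F\le d^\theta\delta+5\tau\sqrt d\le2d^\theta\delta.$$

Finally, let $\Phi_1,\dots,\Phi_m$ be the row blocks of $Q\Phi$. All the blocks $\Phi_i\Phi_i^\top$ of $P_{\rm bd}$ come from one product of $\operatorname{diag}(\Phi_1,\dots,\Phi_m)$ with the $d'\times\ell$ stack of the $\Phi_i^\top$. Multiplications by $Q$ take time $\tilde O(d^2)$ using the fast Hadamard transform. The algorithm therefore has exponent $a$. ∎
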